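# Generic identification and the limits of estimation with callback data under unobserved heterogeneity

Claude

*Autonomous unpublished manuscript*

## Summary

Callback data identify an outcome distribution under nonignorable nonresponse if the outcome has the same effect on the response odds in two calls. This stableness of resistance assumption is regarded as untestable, and it can fail when units with the same outcome differ in an unmeasured willingness to respond. We study what callbacks reveal when such heterogeneity depends arbitrarily on the outcome and the strengths of the calls are unknown.

Suppose first that response probabilities are analytic in the strengths and that a strong enough call would reach everyone. Fix an analytic, monotone working model with $d$ parameters per outcome value. For every population and almost every sequence of strengths, any exact fit of this model to $2d+3$ calls gives the true outcome distribution, even if the model is misspecified. For the stableness of resistance model, four calls suffice.

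We then consider a logistic model with bounded random coefficients whose joint law with a bounded outcome is unrestricted. A bounded total effort is spread over a polylogarithmic number of calls, so the response rate stays away from one. For all but a vanishing fraction of strength sequences, the mean can be estimated from $n$ units with worst-case error $\exp(-\kappa\log n/\log\log n)$. Apart from the constant $\kappa$, no protocol of bounded total effort that is common to all units does better, even with known strengths.

## 1 Introduction

When the decision to answer a survey depends on the answer, respondents alone do not determine the population distribution. Most surveys record the call at which each answer was obtained, and these callback data have been used for adjustment since Politz and Simmons (1949). A common practice is to extrapolate from early and late respondents to nonrespondents (Filion, 1976; Armstrong and Overton, 1977). Its empirical record is mixed (Lin and Schaeffer, 1995).

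Alho (1990) based the extrapolation on a logistic model with common slopes. His approach was developed by Kim and Im (2014), Qin and Follmann (2014), Guan et al. (2018) and Wang et al. (2026). Miao, Li, Zhang and Sun (2021) isolated its nonparametric content. They proved that two calls identify the full-data law if the odds ratio function linking outcome and response is the same in both, and called this *stableness of resistance*. Li et al. (2025) extended the result to missing covariates. Both papers describe the assumption as untestable, and the second notes that unobserved heterogeneity can violate it.

Existing treatments of heterogeneity restrict either its distribution or the calls. Potthoff et al. (1993), Peress (2010), Chen et al. (2018) and Lafférs et al. (2026) use parametric latent variables. Greenshtein and Itskov (2013) and Greenshtein and Ritov (2021) leave the mixing distribution free, but model the attempts as equally effective. For duration data, Elbers and Ridder (1982) identify an unknown mixing distribution together with an unknown baseline hazard, using regressors that are always observed and independent of the heterogeneity. Here the outcome has neither property. To our knowledge, consistent estimation has not been established when the mixing distribution and the call effects are both unknown and the response rate stays away from one.

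This paper establishes three results.

First, a low-dimensional model that fits gives the right answer (Theorem 1). The true mechanism need not be stable or finite-dimensional. It must be analytic in the call strengths, and the strengths must avoid a null set. Then an exact fit of a $d$-dimensional working model to $2d+3$ calls errs, in total variation, by at most the share of units that no call could reach. If there are none, the conclusion drawn from stableness of resistance can be validated with four calls. A logistic model with $r$ hidden resistance levels per outcome value needs $4r$ calls at most, whereas $4r-3$ are too few.

Second, no finite-dimensional model for the heterogeneity is needed if the effort is spread over many calls (Theorem 2). For a logistic model with bounded random coefficients, we prove a stability inequality for the mean of a bounded outcome. It holds uniformly over all populations, for all but a superexponentially small fraction of strength sequences.

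Third, for that model and those strengths, with a suitable polylogarithmic number of calls, the logarithm of the minimax risk is of exact order $-\log n/\log\log n$ (Theorems 3 and 4). Ignorance of the strengths does not change this order.

The positive results share one idea. A call of infinite strength would reveal the outcomes of all remaining units. Two explanations of the data that disagree about the population must therefore disagree about such a call. By analyticity, they disagree about almost every weak call as well, and each further call supplies a new test. The dimension count that exploits this follows Sontag (2002), adapted here to sequential experiments with unknown inputs. The quantitative version uses a minimum modulus estimate of Cartan type (Levin, 1996). The lower bound is a moment-matching argument in the spirit of Wu and Yang (2019).

Section 2 describes the difficulty. Sections 3 and 4 treat identification, and Section 5 treats estimation. Section 6 gives extensions, and Section 7 discusses limitations. Proofs not given in the text are in the Appendix.

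## 2 Preliminaries and the challenge of unobserved heterogeneity

Let $Y$ be an outcome with law $f$, and let $R_k$ indicate that $Y$ has been obtained by call $k$, so that $0=R_0\le R_1\le\dots\le R_K$. For each of $n$ independent units we see $(R_1,\dots,R_K)$, and we see $Y$ if $R_K=1$. Covariates are suppressed until Section 6.

Stableness of resistance states that, for $k=1,2$,
$$
\operatorname{logit}\Pr(R_k=1\mid R_{k-1}=0,Y)=A_k+\Gamma(Y), \tag{1}
$$
with $A_k$ and $\Gamma$ unknown. We call $c_k=\exp(A_k)$ the *strength* of call $k$ and $\sum_kc_k$ the *total effort*. The vector $c=(c_1,\dots,c_K)$ is the same for all units, so it is not an instrument.

The usual motivation for (1) is that a person's reluctance does not change between calls. This supports only
$$
\operatorname{logit}\Pr(R_k=1\mid R_{k-1}=0,Y,U)=A_k+\Gamma(Y,U), \tag{2}
$$
where $U$ collects unmeasured traits. Early calls remove the more willing units, so (2) does not imply (1).

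**Example 1.** Let $\Pr(Y=1)=\Pr(Y=0)=1/2$. Units with $Y=0$ answer each call with probability $1/2$. Among units with $Y=1$, three quarters answer each call with probability $1/4$ and the rest with probability $3/4$. Thus (2) holds. The probabilities of responding at calls 1 and 2 are $(1/2,1/4)$ given $Y=0$ and $(3/8,3/16)$ given $Y=1$. Model (1) fits these two calls exactly with $\Gamma=0$, and it returns the mean $3/7$.

Capture–recapture studies face a similar obstruction (Link, 2003). Callbacks add a further one: a falling response rate may reflect either weaker calls or more reluctant survivors.

## 3 Identification with a fixed number of calls

### 3.1 True mechanisms and working models

We regard the response probabilities as functions of $c\in(0,\infty)^K$, with $f$ held fixed. The outcome may be of any type.

**Assumption 1.** $\Pr(R_k=1\mid Y=y)=F_k(c_1,\dots,c_k;y)$, where $F_k$ is measurable in $y$ and, for each $y$:

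(i) the $F_k$ are real analytic in $c$, and $0<F_1<\dots<F_K<1$;

(ii) $\sup_{c_k}F_k(c;y)\ge\lambda(y)$ for all $k$ and all $c_1,\dots,c_{k-1}$, for some measurable function $\lambda$ with values in $(0,1]$.

The functions $F_k$ are unknown, and $\lambda(y)$ is the share of units with outcome $y$ that a sufficiently strong call would reach.

No stableness is imposed. For instance, let the log odds of response be $A_k+\Gamma_k(Y,U)$, with arbitrary real-valued $\Gamma_k$ and an arbitrary law of $(Y,U)$. Then
$$
1-F_k(c;y)=E\Big[\prod_{j\le k}\{1+c_je^{\Gamma_j(Y,U)}\}^{-1}\,\Big|\,Y=y\Big].
$$
This is holomorphic when all $c_j$ have positive real part, and Assumption 1 holds with $\lambda=1$.

A *working model of dimension $d$* is a family $G_k(c_1,\dots,c_k;\theta)$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$, that has the following properties. Each $G_k$ is jointly real analytic, $\partial G_k/\partial c_k>0$, and $G_k$ increases from $G_{k-1}$ to $1$ as $c_k$ goes from $0$ to $\infty$. Here $G_0=0$.

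A *fit* consists of a probability law $f'$, a measurable function $\theta(y)$ and strengths $c'$ that reproduce the observed-data law:
$$
G_k\{c';\theta(y)\}\,f'(dy)=F_k(c;y)\,f(dy),\qquad k=1,\dots,K. \tag{3}
$$
Neither $f'$ nor $\theta(\cdot)$ is otherwise restricted, and $c'$ need not equal $c$.

Model (1), imposed on all $K$ calls, has $d=1$, as does its probit version. Adding a normal random intercept with outcome-dependent variance gives $d=2$. The *$r$-level model* is
$$
G_k(c;\theta)=1-\sum_{i=1}^r\omega_i\prod_{j\le k}(1+c_js_i)^{-1}, \tag{4}
$$
where $\theta$ consists of levels $s_i>0$ and positive weights $\omega_i$ summing to one. It has $d=2r-1$, and $r=1$ is model (1).

### 3.2 A model that fits identifies the outcome distribution

**Theorem 1.** Suppose Assumption 1 holds. Fix a working model of dimension $d$, and let $K\ge2d+3$. There is a Lebesgue null set of strengths, depending on $f$, $F$ and the working model, outside which every fit satisfies
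$$
f'(dy)\ge\lambda(y)f(dy),\qquad \sup_D|f'(D)-f(D)|\le1-E\lambda(Y).
$$
In particular, if $\lambda=1$, every fit gives the true law of $(Y,R_1,\dots,R_K)$.

The proof uses a triangular version of Sontag's (2002) dimension count.

**Lemma 1.** Let $H\subset\mathbb R^p$ be open, and let $h_k(\eta;c_1,\dots,c_k)$ be real analytic on $H\times(0,\infty)^k$ for $k\le K$. Suppose that $h_k$ is not identically zero in $c_k$, whatever its other arguments. If $K>p$, then for almost every $c$ the equations $h_1=\dots=h_K=0$ have no solution $\eta$.

*Proof.* At a solution $(\eta,c)$, let $j_k\ge1$ be the finite order to which $h_k$ vanishes in $c_k$. The functions $\partial^{j_k-1}h_k/\partial c_k^{j_k-1}$ vanish there, and their Jacobian in $c$ is triangular with nonzero diagonal. For given $(j_1,\dots,j_K)$, the points with these two properties form a $p$-dimensional manifold. All solutions therefore lie in countably many such manifolds, whose projections to $\mathbb R^K$ are null. ∎

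*Proof of Theorem 1.* Fix outcome values $y_1,y_2$. Call $c$ *bad* for this pair if there are $\theta_1,\theta_2,c'$ and numbers $w_1>1$, $0<w_2<\lambda(y_2)$ such that
$$
w_iG_k(c';\theta_i)=F_k(c;y_i),\qquad i=1,2,\quad k\le K. \tag{5}
$$
The vector $\eta=(\theta_1,\theta_2,w_1,w_2)$ ranges over an open subset of $\mathbb R^{2d+2}$.

For any $\eta$ and $c$, the equations with $i=1$ determine $c'_1,c'_2,\dots$ in turn. Indeed, at step $k$ the required value $F_k/w_1$ lies strictly between $G_{k-1}=F_{k-1}/w_1$ and $1$, where $F_0=0$. By the implicit function theorem, $c'_k$ is analytic in $(\eta,c_1,\dots,c_k)$. Substitute this solution into
$$
h_k=F_k(c;y_2)-w_2G_k(c';\theta_2).
$$
We have $h_k>F_k(c;y_2)-w_2$, which is positive for some $c_k$ by Assumption 1(ii). Lemma 1 shows that the bad strengths for $(y_1,y_2)$ form a null set.

Whether $c$ is bad depends on whether $\{F(c;y_1),F(c;y_2),\lambda(y_2)\}$ belongs to a fixed set. That set is a continuous image of an open Euclidean set, and is thus $\sigma$-compact. Fubini's theorem therefore applies: almost every $c$ is bad only for an $(f\otimes f)$-null set of pairs.

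Take such a $c$ and any fit. By (3), $w=df'/df$ exists and is positive, and $\int w\,df=1$. If $\{w<\lambda\}$ had positive probability, so would $\{w>1\}$. Then (5) would hold for a set of pairs of positive probability, a contradiction. Hence $w\ge\lambda$ almost surely, and the total variation distance is $\int(1-w)_+\,df\le1-E\lambda(Y)$.

Finally, $f$ and the observed law determine the full-data law, because $\Pr(R_K=0,Y\in dy)=f(dy)-\Pr(R_K=1,Y\in dy)$. ∎

As in Miao et al. (2021), the overall response rate closes the argument. Here it enters through $\int w\,df=1$.

**Proposition 1.** Consider the $r$-level model (4).

(i) The conclusion of Theorem 1 holds for $K\ge4r$.

(ii) If $K\le4r-3$ and $Y$ is binary, then $\Pr(Y=1)$ is unidentified at almost every value of $\{f,\theta(0),\theta(1),c\}$.

When the working model is correct, Theorem 1 gives identification for almost all strengths. It does not require the heterogeneity or the strengths themselves to be identified.

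When the model is in doubt, the theorem replaces its correctness by a property of the observed law, namely the existence of a fit. In particular, if $\lambda=1$ and the strengths are generic, a fit of (1) to four calls cannot give a wrong answer. Models with equal fit and different answers always exist (Molenberghs et al., 2008), but generically none of the wrong ones lies in a prespecified low-dimensional working model.

Theorem 1 concerns exact fits, and its null set depends on the population. The next section removes both features for a logistic model.

## 4 Identification with an unrestricted mixing distribution

### 4.1 A random coefficient model

Let $z_k\in[-1,1]^q$ be a known vector of attributes of call $k$, with first coordinate $1$. The other coordinates may code mode, time of day or elapsed field time.

**Assumption 2.** The outcome satisfies $0\le Y\le1$. For a known $b>0$, there is an unobserved $U\in[-b,b]^q$ such that
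$$
\operatorname{logit}\Pr(R_k=1\mid R_{k-1}=0,Y,U)=A_k+z_k^{\mathsf T}U,\qquad k=1,\dots,K.
$$

The joint law $P$ of $(Y,U)$, which we call the *population*, is unrestricted. For $q=1$ this is model (2) with bounded $\Gamma$. For $q>1$, even an individual's resistance may change between calls, and different calls may rank the units differently.

Put $B=e^{qb}$ and $s_k(u)=\exp(z_k^{\mathsf T}u)\in[1/B,B]$, and define
$$
W_k(u;c)=\prod_{j\le k}\{1+c_js_j(u)\}^{-1}.
$$
The target is $\mu(P)=E_PY$. We use only the observable quantities $\Pr(R_k=0)$ and $E(R_kY)$, which equal
$$
N_k(P,c)=E_PW_k(U;c),\qquad M_k(P,c)=E_P[Y\{1-W_k(U;c)\}].
$$
Let $\delta(P,c;P',c')$ be the largest absolute difference between these $2K$ quantities under $(P,c)$ and under $(P',c')$.

Unlimited effort would eliminate nonresponse and make the problem trivial. We therefore fix $\Lambda>0$ and take the true strengths in
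$$
\mathcal C_K=(0,\Lambda/K]^K.
$$
The nonresponse rate is then at least $e^{-B\Lambda}$ for every $K$.

### 4.2 A stability inequality

**Theorem 2.** Suppose Assumption 2 holds. There are $\kappa>0$ and $K_0$, depending only on $(q,b,\Lambda)$, with the following property. For every $K\ge K_0$ and all attributes $z_1,\dots,z_K$, there is a set $\mathcal G_K\subset\mathcal C_K$ of relative volume at least $1-K^{-K/2}$ such that
$$
|\mu(P)-\mu(P')|\le9\Big\{\delta(P,c;P',c')+\exp\big(-K^{1/(q+1)}\big)\Big\}^{\kappa/\log K} \tag{6}
$$
for all $c\in\mathcal G_K$, all $c'\in(0,\infty)^K$ and all populations $P,P'$.

Setting $\delta=0$ shows that, for $c\in\mathcal G_K$, every mean compatible with the observed law lies within $9\exp\{-\kappa K^{1/(q+1)}/\log K\}$ of the truth. The identified set thus shrinks faster than any power of $K$, although a fixed share of the sample never responds. For an outcome of any type, applying (6) to indicators bounds the total variation distance between outcome laws, with $\delta$ replaced by the total variation distance between observed-data laws.

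The set $\mathcal G_K$ does not depend on the population. Suppose the strengths vary haphazardly or by design, with a joint density at most $H^K$ times the uniform density on $\mathcal C_K$. They then miss $\mathcal G_K$ with probability at most $(H/\sqrt K)^K$. Their realized values need not be known.

## 5 Estimation and minimax theory

### 5.1 A confidence set and an estimator

Let $\hat N_k$ and $\hat M_k$ be the sample means of $1-R_k$ and $R_kY$. For $0<\alpha<1$, put $\delta_n=\{\log(4K/\alpha)/(2n)\}^{1/2}$. Let $I$ be the set of values $\mu(P')$ for which some $c'$ satisfies
$$
|N_k(P',c')-\hat N_k|<\delta_n,\qquad |M_k(P',c')-\hat M_k|<\delta_n,\qquad k\le K.
$$
Let $\hat\mu=(\inf I+\sup I)/2$, with $\hat\mu=0$ if $I$ is empty.

**Theorem 3.** Suppose Assumption 2 holds.

(i) For all $n$, $K$, $c$ and $P$, we have $\Pr\{\mu(P)\in I\}\ge1-\alpha$.

(ii) Let $K=\lceil(\log n)^{q+1}\rceil$ and $\alpha=1/n$. There are $\kappa_1>0$ and $n_0$, depending only on $(q,b,\Lambda)$, such that for $n\ge n_0$,
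$$
\sup_{c\in\mathcal G_K}\sup_PE|\hat\mu-\mu(P)|\le\exp\Big(-\kappa_1\frac{\log n}{\log\log n}\Big).
$$
For $c\in\mathcal G_K$, the diameter of $I$ obeys the same bound with probability at least $1-1/n$.

*Proof.* By Hoeffding's inequality, with probability at least $1-\alpha$ all $2K$ sample means differ from their expectations by less than $\delta_n$. This proves (i).

On that event, every pair $(P',c')$ contributing to $I$ has $\delta(P,c;P',c')\le2\delta_n$. In (ii), $2\delta_n+\exp(-K^{1/(q+1)})\le n^{-1/3}$ for large $n$. By (6), all points of $I$ are then within $9n^{-\kappa/(3\log K)}$ of $\mu(P)$. The complementary event adds at most $1/n$ to the risk, and $\log K\sim(q+1)\log\log n$. ∎

### 5.2 A lower bound for all protocols of bounded effort

**Theorem 4.** Suppose Assumption 2 holds. There are $\kappa_2$ and $n_0$, depending only on $(b,\Lambda)$, such that for $n\ge n_0$, every $K$, all attributes and every $c$ with $\sum_kc_k\le\Lambda$,
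$$
\inf_{\tilde\mu}\sup_PE|\tilde\mu-\mu(P)|\ge\exp\Big\{-\kappa_2\min\Big(K,\frac{\log n}{\log\log n}\Big)\Big\}.
$$
The infimum is over all estimators, including those that use the true $c$.

Together, Theorems 3 and 4 give the best attainable risk as $\exp\{-\Theta(\log n/\log\log n)\}$. This is faster than every power of $1/\log n$ and slower than every power of $1/n$.

The restriction on effort is the natural one, because
$$
N_K(P,c)\le\Big(1+B^{-1}\sum_kc_k\Big)^{-1}. \tag{7}
$$
Thus any protocol that leaves a fixed share of nonrespondents has bounded total effort. Theorem 4 also shows that uniform consistency requires $K\to\infty$.

## 6 Extensions

### 6.1 Consistency without generic strengths

Under individual stableness, genericity is not needed for consistency. The following result includes calls of equal strength.

**Proposition 2.** Suppose Assumption 2 holds with $q=1$, and fix $0<\Lambda_0\le\Lambda$. As $K\to\infty$ and $\delta(P,c;P',c')\to0$, we have $|\mu(P)-\mu(P')|\to0$. The convergence is uniform over $P$, $P'$, $c'$ and all $c\in\mathcal C_K$ with $\sum_kc_k\ge\Lambda_0$. Consequently $\hat\mu$, with $\alpha=1/n$, is uniformly consistent over these protocols if $K\to\infty$ and $\log K=o(n)$.

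### 6.2 Root-$n$ estimation in a working model

Suppose $Y$ takes finitely many values and a working model is correct. Let $\xi=\{f,\theta(\cdot),c\}$ range over a compact convex polytope $\Xi$ with nonempty interior, contained in the open parameter space. Let $\Pi(\xi)$ be the vector of observed cell probabilities. Define $\hat f$ by minimizing over $\Xi$ the Euclidean distance from $\Pi(\xi)$ to the cell frequencies.

**Proposition 3.** In this setting, if $K\ge2d+3$, then for almost every $\xi\in\Xi$ the vector $\sqrt n(\hat f-f)$ has a centred, possibly degenerate, normal limit. Identification of $\theta(\cdot)$ or $c$ is not required.

### 6.3 Covariates

With fully observed covariates $X$, Theorem 1 applies conditionally on $X=x$ whenever $c(x)$ avoids the corresponding null set. Under Assumption 2, bounded covariate effects that are constant across calls, or linear in $z_k$, can be absorbed into $U$ and need no model. Unrestricted call effects within finitely many strata can be handled stratum by stratum.

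## 7 Discussion

Stableness of resistance extracts identification from two calls by excluding most forms of hidden heterogeneity. Our results show what further calls provide. A few allow a low-dimensional model to be validated for generic strengths. Many allow the distribution of bounded heterogeneity to be left unspecified, at the cost of a slow rate. Unlike Miao et al. (2021), we need assumptions on every call used in the analysis.

Several questions remain open. The constants $\kappa_1$ and $\kappa_2$ are not matched. For $q=1$ and $c\in\mathcal G_K$, we have located the worst-case width of the identified set only between $e^{-CK}$ and a multiple of $e^{-\kappa\sqrt K/\log K}$. We do not know whether the rate in Theorem 3 holds for equal strengths. Computing $I$ is a nonconvex problem, and we have not studied its numerical performance. Finally, units that can never be reached are excluded by Assumption 2, and Theorem 1 only bounds their effect.

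## Appendix

### A.1 Proof of Proposition 1

(i) Model (4) is unchanged if all strengths are multiplied, and all levels divided, by the same number. In (5) we may therefore set the first level of $\theta_1$ to one. Then $\eta$ has dimension $4r-1$, and the proof of Theorem 1 applies.

(ii) Let $\nu_y$ be the measure that gives each level $s$ the mass $\Pr(Y=y,\text{level}=s)$. Take the atoms of each measure to be distinct and ordered, and drop the constraint on total mass. The state $x=(\nu_0,\nu_1)$ then ranges over a connected open set $\mathcal X\subset\mathbb R^{4r}$.

Call $k$ multiplies both measures by $(1+c_ks)^{-1}$, which is a diffeomorphism of $\mathcal X$. Let $x_k=(\nu_{0,k},\nu_{1,k})$ be the state after $k$ calls, and let $o_k\in\mathbb R^2$ contain its two total masses. Let $\rho_K$ be the generic rank of the analytic map
$$
O_K:(x,c_1,\dots,c_K)\mapsto(o_0,\dots,o_K).
$$

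It suffices to prove that $\rho_K=2K+2$ for $K\le4r-3$. Indeed, $O_K$ is then a submersion almost everywhere, including on the slice of total mass one, by homogeneity. We can thus add a small vector $(\epsilon,-\epsilon)$ to every $o_k$. This preserves the total mass and the observed probabilities $o_{k-1}-o_k$, but changes $f$.

We have $\rho_0=2$. Each increment $\rho_K-\rho_{K-1}$ is 1 or 2, because $\partial o_K/\partial c_K\ne0$. The rank that $o_{K+1}$ adds to $(o_0,\dots,o_K)$ is at most the rank it adds to $(o_1,\dots,o_K)$. The latter is $\rho_K-\rho_{K-1}$, because $x_1$ ranges freely over $\mathcal X$. Hence the increments are nonincreasing. Let $L$ be the number of increments equal to 2, which is finite since $\rho_K\le4r+K$.

At a generic point, the kernels of $dO_L$ and $dO_{L+1}$ both have dimension $4r-2-L$. Dropping the last coordinate maps the second injectively, and hence bijectively, to the first. Put
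$$
\phi_y(t)=\int(1+ts)^{-1}\,d\nu_{y,L}(s),
$$
and let $\dot\phi_y$ be its variation along a vector in the kernel of $dO_L$. Since this vector extends to the kernel of $dO_{L+1}$ for almost every $c_{L+1}=t$, the pair $(\dot\phi_0,\dot\phi_1)$ is parallel to $(\phi_0',\phi_1')$. Thus $\dot\phi_y=g\phi_y'$ for a single rational function $g$.

At a pole of $\phi_y$, the function $\phi_y'$ has a double pole and $\dot\phi_y$ has at most a double pole. So $g$ can have a finite pole only at a common zero of $\phi_0'$ and $\phi_1'$. Generically there is none, since these zeros are nonzero and rescaling the atoms of one measure rescales its zeros. Also $g(t)=O(t)$ at infinity, and $g(0)=0$ because $\dot o_L=0$. Therefore $g(t)=\beta t$ for a constant $\beta$.

If $\beta=0$, partial fractions give $\dot x_L=0$. The relations $\nu_{y,k-1}=(1+c_ks)\nu_{y,k}$ and $\dot o_{k-1}=0$ then give $\dot c_k=0$ and $\dot x_{k-1}=0$ for $k=L,\dots,1$. The kernel therefore has dimension at most one, and $L\ge4r-3$. ∎

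### A.2 Proof of Theorem 2

Constants depend only on $(q,b,\Lambda)$, and $C$ may change from line to line.

Given $P$, $P'$ and $c$, define *matched strengths* $\tilde c$ recursively by $N_k(P',\tilde c)=N_k(P,c)$. They exist and are unique, because $N_k$ decreases strictly from $N_{k-1}$ to zero as the $k$th strength increases. Put
$$
h_k=M_k(P,c)-M_k(P',\tilde c).
$$
This is a continuous function of $c_1,\dots,c_k$ alone.

**Lemma 2.** There is $\rho>0$ such that, for all $P$, $P'$, $k$ and $c_1,\dots,c_{k-1}$, the following holds. As a function of $a=c_k/(1+c_k)$, $h_k$ extends holomorphically to $\Omega=\{a\in\mathbb C:\operatorname{dist}(a,[0,1])<\rho\}$. The extension is bounded by $9B$ and equals $\mu(P)-\mu(P')$ at $a=1$.

*Proof.* We have $(1+c_ks)^{-1}=\chi(a,s)$, where
$$
\chi(a,s)=\frac{1-a}{1-a+as},\qquad \frac{\partial\chi}{\partial a}=-\frac{s}{(1-a+as)^2}.
$$
For $s\in[1/B,B]$, the function $\chi$ is holomorphic and bounded by $4B$ within distance $\rho_0=1/(2B^2)$ of $[0,1]$. Its derivative is at most $-B^{-3}$ on $[0,1]$. The same is true of the weighted average
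$$
Q(a)=E_P[W_{k-1}(U;c)\chi\{a,s_k(U)\}]/N_{k-1}(P,c)
$$
and of its analogue $\tilde Q$ under $(P',\tilde c)$. Both map $[0,1]$ decreasingly onto itself. The matching equation reads $\tilde a=\tilde Q^{-1}\{Q(a)\}$, where $\tilde a=\tilde c_k/(1+\tilde c_k)$.

Cauchy's estimates bound the first two derivatives of $Q$ and $\tilde Q$ by $C$ within distance $\rho_0/2$ of $[0,1]$. Choose $\rho_1\le\rho_0/2$ with $C\rho_1\le B^{-3}/2$. For each $t\in[0,1]$, $\tilde Q$ is injective on the disc of radius $\rho_1$ about $t$. Its image contains the disc of radius $\rho_2=\rho_1B^{-3}/2$ about $\tilde Q(t)$.

These local inverses agree with the real inverse on $[0,1]$. By the identity theorem, they combine into a holomorphic inverse on the $\rho_2$-neighbourhood of $[0,1]$. Take $\rho=\min(\rho_0/2,\rho_2/C)$. Then $\tilde a$ is holomorphic on $\Omega$ and stays within $\rho_1$ of $[0,1]$. Finally,
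$$
h_k=\mu(P)-\mu(P')-E_P[YW_{k-1}(U;c)\chi(a,s_k)]+E_{P'}[YW_{k-1}(U;\tilde c)\chi(\tilde a,s_k)].
$$
This is bounded by $1+8B$. At $a=1$ we have $\tilde a=1$, so both expectations vanish. ∎

**Lemma 3.** There is $C_1$ such that the following holds. If $h$ is holomorphic on $\Omega$, $|h|\le9B$ and $|h(1)|\ge e^{-\ell}$ with $\ell\ge1$, then for $0<t\le1/2$ the set $\{a\in[0,1]:|h(a)|<t^{C_1\ell}\}$ has length at most $C_1\ell t$.

*Proof.* Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(1)=0$. Choose $r_0<r_1<1$ such that $|\varphi|\le r_0$ on $[0,1]$. The function $g=h\circ\varphi^{-1}/(9B)$ satisfies $|g|\le1$ and $|g(0)|\ge e^{-C\ell}$.

Let $v_1,\dots,v_m$ be its zeros in $|v|\le r_1$, counted with multiplicity, and let $\beta$ be their Blaschke product. Since $|g/\beta|\le1$, we have $e^{-C\ell}\le|\beta(0)|\le r_1^m$, so $m\le C\ell$. The function $-\log|g/\beta|$ is nonnegative and harmonic on $|v|<r_1$. By Harnack's inequality, it is at most $C\ell$ on $|v|\le r_0$. Also $|\beta(v)|\ge\prod_j(|v-v_j|/2)$.

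The map $\varphi^{-1}$ is Lipschitz on $|v|\le r_1$. If $a\in[0,1]$ is at distance at least $t$ from every $\varphi^{-1}(v_j)$, it follows that
$$
|h(a)|\ge e^{-C\ell}(t/C)^{C\ell}\ge t^{C_1\ell}
$$
for a sufficiently large $C_1$. The excluded set has length at most $2mt$. ∎

**Lemma 4.** For $0<\epsilon\le1/2$, there is a set of at most $\exp\{C\log^{q+1}(1/\epsilon)\}$ populations with the following property. Every $P$ has a representative $\bar P$ in this set such that $|\mu(P)-\mu(\bar P)|\le\epsilon$ and $\delta(P,c;\bar P,c)\le\epsilon$ for all $c$.

*Proof.* If every coordinate of $u\in\mathbb C^q$ has imaginary part at most $1/q$ in absolute value, then $\operatorname{Re}s_j(u)>0$. So $W_k$ is holomorphic and bounded by one there.

Partition $[-b,b]^q$ into a fixed number of cubes of half-side at most $1/(2q)$. On a cube $D$ with centre $u_D$, put $v=q(u-u_D)$. By Cauchy's estimates, $W_k=\sum_\gamma\beta_\gamma v^\gamma$ with $|\beta_\gamma|\le1$, where $\gamma$ runs over multi-indices. The terms with some $\gamma_i>m$ contribute at most $q2^{q-m}$, which is at most $\epsilon/4$ for some $m\le C\log(1/\epsilon)$.

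Consider the numbers $E_P(v^\gamma;U\in D)$ and $E_P(Yv^\gamma;U\in D)$, for all cubes $D$ and all $\gamma$ with $\max_i\gamma_i\le m$. There are $p\le C\log^q(1/\epsilon)$ of them, and they lie in $[-1,1]$. If they agree to within $\epsilon/(4p)$ for two populations, both required inequalities hold. Choose one population from each occupied cell of a grid of that mesh. This uses at most $(1+8p/\epsilon)^p$ populations. ∎

**Lemma 5.** Suppose $|N_k(P',c')-N_k(P',\tilde c)|\le\epsilon$ for all $k$, and both values of $N_K$ are at least $e^{-B\Lambda}/2$. Then $|M_k(P',c')-M_k(P',\tilde c)|\le CK\epsilon$ for all $k$.

*Proof.* By (7), both total efforts are at most $C$. Put $D_k=\sum_{j\le k}|c'_j-\tilde c_j|$. Since $|\partial W_k/\partial c_j|\le B$, the two versions of $W_k$ differ by at most $BD_k$.

With $\pi(x)=x/(1+x)$, we have $N_{k-1}-N_k=E\{W_{k-1}\pi(c_ks_k)\}$. Comparing this identity at $c'$ and at $\tilde c$ gives
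$$
\big|E_{P'}[W_{k-1}(U;c')\{\pi(c'_ks_k)-\pi(\tilde c_ks_k)\}]\big|\le2\epsilon+B^2\tilde c_kD_{k-1}.
$$
The integrand has constant sign, and the left side is at least $|c'_k-\tilde c_k|/C$. Thus $D_k\le(1+C\tilde c_k)D_{k-1}+C\epsilon$. Iterating gives $D_K\le CK\epsilon$, which proves the claim. ∎

*Proof of Theorem 2.* Let $c$ be uniform on $\mathcal C_K$, with $K$ large. Given the earlier strengths, $c_k/(1+c_k)$ has density at most $4K/\Lambda$.

Fix a pair $P,P'$ with $|\mu(P)-\mu(P')|\ge e^{-\ell}$, where $1\le\ell\le K$. By Lemmas 2 and 3 with $t=K^{-4}$, the conditional probability that $|h_k|<K^{-4C_1\ell}$ is at most $4C_1K^{-2}/\Lambda\le1/K$. Successive conditioning gives
$$
\Pr\Big(\max_k|h_k|<K^{-4C_1\ell}\Big)\le K^{-K}. \tag{8}
$$

Put $C_2=4C_1+2$ and $\epsilon_\ell=K^{-C_2\ell}$. Call an integer $\ell\ge1$ *admissible* if $\epsilon_\ell\ge\exp(-K^{1/(q+1)})$. Admissible integers are at most $K$. For each of them, the set in Lemma 4 with $\epsilon=\epsilon_\ell$ has at most $e^{CK}$ members.

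For every admissible $\ell$, and every pair from that set whose means differ by at least $e^{-\ell}$, remove the event in (8) from $\mathcal C_K$. Let $\mathcal G_K$ be what remains. The relative volume removed is at most $Ke^{2CK}K^{-K}\le K^{-K/2}$.

Now let $c\in\mathcal G_K$, and suppose $\delta(P,c;P',c')\le\epsilon_\ell$ for an admissible $\ell$. The representatives satisfy $\delta(\bar P,c;\bar P',c')\le3\epsilon_\ell$. Form $\tilde c$ and $h_k$ for the pair $(\bar P,\bar P')$. Since $N_K(\bar P,c)\ge e^{-B\Lambda}$ and $\epsilon_\ell\le K^{-2}$, Lemma 5 applies for large $K$ and yields
$$
\max_k|h_k|\le3\epsilon_\ell+CK\epsilon_\ell<K^2\epsilon_\ell\le K^{-4C_1\ell}.
$$
By the construction of $\mathcal G_K$, we have $|\mu(\bar P)-\mu(\bar P')|<e^{-\ell}$. Hence $|\mu(P)-\mu(P')|\le3e^{-\ell}$.

Finally, let $\tau$ be the expression in braces in (6), and take $\ell=\lfloor\log(1/\tau)/(C_2\log K)\rfloor$. If $\ell\ge1$, then $\epsilon_\ell\ge\tau$, so $\ell$ is admissible and $\delta\le\epsilon_\ell$. Therefore
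$$
|\mu(P)-\mu(P')|\le3e\,\tau^{1/(C_2\log K)}.
$$
If $\ell\le0$, the right side exceeds one and the inequality is trivial. This proves (6) with $\kappa=1/C_2$. ∎

### A.3 Proof of Theorem 4

Put $B_1=e^b$, fix an integer $m\ge1$, and let $t_i=1+i(B_1-1)/m$ for $0\le i\le m$. Take $U=(\log S,0,\dots,0)$, with $S$ uniform on $\{t_0,\dots,t_m\}$. Given $S=s$, the probability of responding at call $k$ is
$$
p_k(s)=c_ks\prod_{j\le k}(1+c_js)^{-1}.
$$

Let $e_i=\prod_{j\ne i}(t_i-t_j)^{-1}$, so that $\sum_ie_i\psi(t_i)$ is the $m$th divided difference of $\psi$. We have
$$
\sum_i|e_i|=\frac{2^m}{m!}\Big(\frac m{B_1-1}\Big)^m\le\Big(\frac{2e}{B_1-1}\Big)^m.
$$
For a set $J$ of at most $m$ calls, put $V(s)=\prod_{j\in J}(1+c_js)$ and $w_i=\gamma^me_iV(t_i)/t_i$. Since $V(t_i)\le e^{\Lambda B_1}$, we can choose $\gamma\in(0,1]$, depending only on $(b,\Lambda)$, such that $|w_i|\le1/2$.

Under $P_\pm$, let $Y$ be binary with $\Pr(Y=1\mid S=t_i)=1/2\pm w_i$. The function $V(s)/s-1/s$ is a polynomial of degree less than $m$, and the divided difference of $1/s$ is $(-1)^m/\prod_it_i$. Therefore
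$$
\Delta=|\mu(P_+)-\mu(P_-)|=\frac{2\gamma^m}{(m+1)\prod_it_i}\ge e^{-Cm}.
$$
The total variation distance $T$ between the two observed-data laws of one unit is at most $\sum_k|\sum_ie_i\psi_k(t_i)|$, where
$$
\psi_k(s)=\frac{p_k(s)V(s)}s=c_k\prod_{j\in J,\ j>k}(1+c_js)\prod_{j\notin J,\ j\le k}(1+c_js)^{-1}.
$$
Le Cam's two-point inequality bounds the minimax risk below by $\Delta(1-nT)/2$. We make two choices of $m$ and $J$.

First take $m=K$, and let $J$ contain all calls. Every $\psi_k$ is then a polynomial of degree less than $m$. So $T=0$, and the risk is at least $e^{-CK}/2$.

Next take $m=\lceil2\log n/\log\log n\rceil$ and $J=\{j:c_j>\Lambda/m\}$, which has fewer than $m$ elements. On the complex disc $|s|\le m/(2\Lambda)$, we have $|c_js|\le1/2$ for $j\notin J$. So $\psi_k$ is holomorphic there, and
$$
|\psi_k(s)|\le c_k\exp\Big(2|s|\sum_jc_j\Big)\le c_ke^m.
$$
Its divided difference equals $\psi_k^{(m)}(s)/m!$ for some $s\in[1,B_1]$. For $m\ge4\Lambda B_1$, Cauchy's estimate bounds this by $c_k(4e\Lambda/m)^m$. Hence
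$$
T\le\Lambda(4e\Lambda/m)^m\le1/(2n)
$$
for large $n$, and the risk is at least $e^{-Cm}/4$. The larger of the two lower bounds gives the theorem. ∎

### A.4 Proof of Proposition 2

Suppose the first claim fails along a sequence with $K\to\infty$ and $\delta\to0$. By compactness, we may assume that $P$ and $P'$ converge weakly to populations with different means. Write $S=e^U$.

By (7), $\sum_kc'_k$ is bounded along the sequence. For any strengths,
$$
N_kc_k/B\le N_{k-1}-N_k=E(W_kc_kS)\le Bc_k.
$$
Apply the upper bound to $c$ and the lower bound to $c'$. Since $\delta\to0$, this gives $\max_kc'_k\to0$. Consequently $W_k=\exp(-S\sum_{j\le k}c_j)+o(1)$, uniformly in $k$ and $S$, and the same holds for $c'$.

For the first limit population, put $N(t)=Ee^{-tS}$ and $M(t)=E\{Y(1-e^{-tS})\}$. Define $\tilde N$ and $\tilde M$ likewise for the second. Each $t\in(0,\Lambda_0)$ is a limit of partial sums of $c$. Along a subsequence, the corresponding partial sums of $c'$ converge to some $t'$, and then $N(t)=\tilde N(t')$ and $M(t)=\tilde M(t')$.

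Thus $M\circ N^{-1}$ and $\tilde M\circ\tilde N^{-1}$ agree on an interval. Both are real analytic on $(0,1)$, so they agree throughout. Their limits at zero are the two means, a contradiction. Consistency follows as in the proof of Theorem 3. ∎

### A.5 Proof of Proposition 3

We use the following stratification theorem (van den Dries and Miller, 1996, Section 4). A compact subanalytic set has a finite stratification into $C^2$ manifolds on each of which a given linear map has constant rank. The strata of highest dimension are relatively open.

Apply this to the image $\mathcal S$ of $\Xi$ under the analytic map $\Psi(\xi)=\{\Pi(\xi),f\}$, and to the projection onto the first component. The dimension of $\mathcal S$ is the generic rank of $\Psi$, so strata of lower dimension have null preimage. By Theorem 1 and Fubini's theorem, the values of $\xi$ at which $f$ is unidentified also form a null set. If the projection is not an immersion on a stratum, then $f$ is unidentified at every point of that stratum, so its preimage is null too.

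For almost every $\xi$, therefore, $\Psi(\xi)$ is the only point of $\mathcal S$ above $\Pi(\xi)$, and near it $\mathcal S$ is a manifold on which the projection is an immersion. By compactness, points of $\mathcal S$ whose first component is close to $\Pi(\xi)$ are close to $\Psi(\xi)$. Near $\Pi(\xi)$, the set $\Pi(\Xi)$ is thus an embedded $C^2$ manifold on which $f$ is a $C^2$ function.

The nearest-point projection onto this manifold is $C^1$ in a neighbourhood of $\Pi(\xi)$. The multinomial central limit theorem and the delta method complete the proof. ∎
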